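# Meta-analysis from posteriors alone: the price of unknown study designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-analyst who receives a posterior from each of $J$ studies learns the likelihood of the observed data, but not the designs that produced them. We measure the resulting loss in minimax risk against an analyst who has every design and all raw data. We assume independent studies, exact posteriors under known priors, and a known convex class of population densities. The designs are arbitrary and may all differ.

Suppose the densities are bounded above and away from zero, and the class has a finite sup-norm entropy integral. Then, for each bounded linear functional, a single estimator based on the posteriors is within a constant factor of the informed minimax risk for every collection of designs. For sufficiently large Hölder balls of smoothness $\alpha$ in dimension $d$, we determine the best possible factor up to a logarithm. With densities at least $1/2$, it is bounded for $\alpha>d/2$ and grows as $J^{1/2-\alpha/d}$ for $\alpha<d/2$. If densities may vanish, it grows as $J^{d/(2\alpha+2d)}$ for every $\alpha$. In the last two cases, there are designs for which posteriors are polynomially worse than ordinary unbiased summary statistics for estimating the population mean.

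## 1 Introduction

Classical meta-analysis averages unbiased estimates of study-specific effects. Blomstedt et al. (2019) proposed to combine the studies' posterior distributions instead, into what they call a superposterior. A main attraction of their proposal is that the meta-analyst does not need to know how any study was implemented. They proved concentration of the superposterior under an assumed generative model for the posteriors, without a rate.

This leaves open how much is lost by giving up the implementation details. A posterior is a sufficient statistic, but sufficiency presupposes that the experiment is known. Unbiased estimates and the standard minimax constructions use the probabilities of outcomes that did not occur, and a posterior does not record them.

### 1.1 Problem description and proposed solution

Let $\nu$ be a reference prior on a standard Borel space $\Theta$. Independently for $j=1,\dots,J$, let
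$$
\theta_j\sim g\,d\nu,\qquad X_j\sim E_j(\cdot\mid\theta_j).
$$
The *population density* $g$ belongs to a known convex class $\mathcal G$ of probability densities that contains the constant $1$. The *designs* $E=(E_1,\dots,E_J)$ are arbitrary Markov kernels. They may involve measurement error, censoring, optional stopping within a study, or a simulator. Study $j$ reports only the posterior $\Pi_j$ of $\theta_j$ given $X_j$ under the prior $\nu$.

Write $\Pi(u)=\int u\,d\Pi$, and write $\mathbb E_g$ for expectation under population $g$. By Bayes' rule,
$$
\mathbb E_g[F(X_j)]=\mathbb E_1[F(X_j)\,\Pi_j(g)].\tag{1}
$$
Hence a hyperprior $q$ on $\mathcal G$ is updated to
$$
q^*(dg)\propto\prod_{j=1}^J\Pi_j(g)\,q(dg).\tag{2}
$$
For uniform $\nu$, this is the superposterior.

Let $T$ be a bounded affine functional on $\mathcal G$, such as a population mean, a tail probability or a value of the density. An informed analyst faces the minimax risk
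$$
\mathcal R(T,E)=\inf_{\tilde T}\ \sup_{g\in\mathcal G}\ \mathbb E_g|\tilde T-T(g)|,
$$
where $\tilde T$ may depend on $E$ and on $X_1,\dots,X_J$. An estimator is *posterior-only* if it is a possibly randomized function of $\Pi_1,\dots,\Pi_J$ that does not depend on $E$.

We define the *price* $\mathfrak p_J(\mathcal G)$ as the infimum of the numbers $\lambda$ for which every such $T$ has a posterior-only estimator $\hat T$ satisfying
$$
\sup_{g\in\mathcal G}\mathbb E_g|\hat T-T(g)|\le\lambda\,\mathcal R(T,E)\qquad\text{for all }E.
$$
A bounded price means that one estimator is rate-optimal in every indirect observation problem, however ill-posed, without being told which problem it faces. We construct such an estimator under boundedness and entropy conditions on $\mathcal G$. We also show that the conclusion can fail if either the entropy condition or the positive lower bound on the densities is dropped.

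### 1.2 An illustrative example

Let $\nu$ be uniform on $\{0,1,2\}$, and consider the following design with $0<\beta<1/2$.

| | $X=+$ | $X=-$ | $X=*$ |
|---|---|---|---|
| $\theta=0$ | $\frac12-\beta$ | $\frac12+\beta$ | $0$ |
| $\theta=1$ | $\frac32(\frac12-\beta)$ | $\frac12(\frac12+\beta)$ | $\beta$ |
| $\theta=2$ | $0$ | $0$ | $1$ |

The authors of the study can report
$$
Y=\frac{(2+4\beta)\mathbf 1\{X=+\}-(2-4\beta)\mathbf 1\{X=-\}}{1-4\beta^2},\tag{3}
$$
which is unbiased for $\mathbf 1\{\theta=1\}$. However, the posteriors after $+$ and $-$ are $(\frac25,\frac35,0)$ and $(\frac23,\frac13,0)$ for every $\beta$. The meta-analyst can read $\beta$ only from a posterior that follows the outcome $*$.

Now split state $2$ and outcome $*$ into many rare pieces. Then $\beta$ becomes a sum over outcomes, some of which are never observed. This is the mechanism behind our lower bound for densities that may vanish.

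### 1.3 Further discussion of the setting

The common prior is only a normalization. If study $j$ used a known prior $\nu_j\gg\nu$, reweighting its posterior by $d\nu/d\nu_j$ gives $\Pi_j$. Some restriction on local priors is unavoidable, because a study with no data and a freely chosen prior can report any distribution.

We do not assume that the designs are related, or that they identify $g$. Each design may be used only once, so it cannot in general be estimated.

### 1.4 Summary of contributions

- For densities bounded above and away from zero, we bound the price by a truncated entropy integral, for every $J$. The construction also gives confidence intervals valid under all designs, and refinements of local posteriors with the same risk guarantee.
- We prove a converse for these classes in terms of their shattering dimension.
- For Hölder balls, we determine the price up to a factor $\log J$, with and without a positive lower bound on the densities. Without it, the price is polynomial at every smoothness, and a superposterior attains it up to that factor.

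### 1.5 Organization of the paper

Section 2 states the results and Section 3 constructs the estimator. Section 4 discusses related work, and Section 5 concludes. The appendices contain the proofs.

## 2 Meta-analysis without the designs

Call $\mathcal G$ *$B$-bounded* if $1/B\le g\le B$ for all $g\in\mathcal G$. Let $\mathcal N(t)$ be the smallest size of a subset of $\mathcal G$ that approximates every element to within $t$ in supremum norm. For a $B$-bounded class, put
$$
W_J=1+\int_0^B\sqrt{\min\{\log\mathcal N(t),J\}}\;dt .
$$

### 2.1 Estimating an overall effect

**Theorem 2.1.** *Let $\mathcal G$ be $B$-bounded and let $T$ be bounded and affine. There is a constant $C$, depending only on $B$, such that the following hold.*

*(a) There is a posterior-only estimator $\hat T$ such that, for all $E$,*
$$
\sup_{g\in\mathcal G}\mathbb E_g|\hat T-T(g)|\le C\,W_J\,\mathcal R(T,E).
$$

*(b) For each $\delta\in(0,1)$ there is a posterior-only interval that, for all $E$ and $g\in\mathcal G$, contains $T(g)$ with probability at least $1-\delta$ and has expected length at most $C\big(W_J+\sqrt{\log(1/\delta)}\big)\mathcal R(T,E)$.*

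In particular, the price is bounded uniformly in $J$ if $\int_0^B\sqrt{\log\mathcal N(t)}\,dt<\infty$.

### 2.2 Refining a local posterior

Fix the posterior $\Pi_0$ of a further study. If $g$ were known, that study's posterior expectation of a bounded function $\phi$ would be updated to
$$
T_0(g)=\Pi_0(\phi g)/\Pi_0(g).
$$
Although $T_0$ is not affine, borrowing strength from the other studies carries the same guarantee.

**Corollary 2.2.** *If $\mathcal G$ is $B$-bounded, Theorem 2.1(a) also holds for $T_0$.*

### 2.3 A guarantee for the superposterior

Without any bounds on the densities, a standard argument gives a weaker result.

**Proposition 2.3.** *Let $t>0$ and $\mathcal N(t)<\infty$. There is a finitely supported hyperprior on $\mathcal G$ such that, for every bounded affine $T$ and all $E$, the mean $\hat T=\int T\,dq^*$ under (2) satisfies*
$$
\sup_{g\in\mathcal G}\mathbb E_g|\hat T-T(g)|\le32\sqrt{1+\log\mathcal N(t)+Jt}\;\mathcal R(T,E).
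$$

### 2.4 Necessity of a complexity condition

Say that $\mathcal G$ *shatters $n$ posteriors at scale $t$* if there are bounded probability densities $\pi_1,\dots,\pi_n$ such that the set $\{(\nu(\pi_ig))_{i\le n}:g\in\mathcal G\}$ contains a translate of $[-t,t]^n$.

**Theorem 2.4.** *Let $\mathcal G$ be $B$-bounded and shatter $2N$ posteriors at scale $t$. If $s=Nt^2/B^2\ge100$, then*
$$
\sup_J\mathfrak p_J(\mathcal G)\ge\frac1{80B}\sqrt{\frac{s}{\lceil2\log s\rceil}} .
$$

For $B$-bounded classes, then, entropy $O(t^{-p})$ with $p<2$ is sufficient for a bounded price, and shattering dimension $O(t^{-2})$ is necessary.

### 2.5 Posteriors versus summary statistics

Let $\nu$ be uniform on $[0,1]^d$. Let $\mathcal H$ be the set of densities with Hölder norm $\|g\|_{C^\alpha}\le L$, and let $\mathcal H_+=\{g\in\mathcal H:g\ge1/2\}$. Write $\mu(g)$ for the population mean of the first coordinate $\theta^{(1)}$.

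Let $\mathcal D_\sigma$ consist of those $E$ in which every study has a statistic $D_j(X_j)$ that, given $\theta_j$, has mean $\theta_j^{(1)}$ and variance at most $\sigma^2$. This is the setting of classical meta-analysis, where averaging the $D_j$ gives error $O(J^{-1/2})$. The corresponding error from posteriors is
$$
r_J(\mathcal G)=\inf_{\hat\mu\text{ posterior-only}}\ \sup_{E\in\mathcal D_\sigma}\ \sup_{g\in\mathcal G}\ \mathbb E_g|\hat\mu-\mu(g)| .
$$

**Theorem 2.5.** *Fix $\alpha>0$ and $d\ge1$, and let $L$ and $\sigma$ be sufficiently large. For all large $J$, both $\mathfrak p_J(\mathcal G)$ and $\sqrt J\,r_J(\mathcal G)$ satisfy the following bounds, up to constants depending on $\alpha,d,L,\sigma$.*

| | Class | Lower bound | Upper bound |
|---|---|---|---|
| (a) | $\mathcal H_+$, $\alpha>d/2$ | $1$ | $1$ |
| (b) | $\mathcal H_+$, $\alpha=d/2$ | $1$ | $\log J$ |
| (c) | $\mathcal H_+$, $\alpha<d/2$ | $J^{1/2-\alpha/d}/\log J$ | $J^{1/2-\alpha/d}$ |
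| (d) | $\mathcal H$, any $\alpha$ | $J^{d/(2\alpha+2d)}/\log J$ | $J^{d/(2\alpha+2d)}$ |

**Remark.** Consider a scalar effect with a Lipschitz population density. If the density is at least $1/2$, posteriors give the classical rate $J^{-1/2}$. If it may vanish, their minimax rate is $J^{-1/4}$ up to a logarithm. The lower bounds hold even when all studies share one design.

## 3 Inference with posteriors from unknown designs

This section defines the estimator of Theorem 2.1. Suppose that $h_j$ is a bounded function with $\nu(h_j)=0$, chosen before the $j$th posterior is read. By (1), the score $S(g)=\sum_j\Pi_j(h_j)/\Pi_j(g)$ is a martingale under $g$, whatever the designs. For two candidate populations we have the exact identity
$$
S(f)-S(f')=\sum_j\frac{\Pi_j(h_j)\,\Pi_j(f'-f)}{\Pi_j(f)\,\Pi_j(f')}.\tag{4}
$$
We choose the $h_j$ sequentially so that the right side is close to a multiple of $T(f')-T(f)$. Two candidates with small scores then have close values of $T$. The directions $h_j$ must depend on the pair $\{f,f'\}$, and we control this dependence by building them from coarse to fine scales.

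### 3.1 Nets and a potential

Put $t_k=B2^{-k}$. Let $K$ be the largest $k\ge0$ with $\log\mathcal N(t_k)\le J$ and $t_k\ge J^{-1/2}$. Let $\mathcal G_0=\{1\}$. For $1\le k\le K$, let $\mathcal G_k\subset\mathcal G$ be a $t_k$-net of size $\mathcal N(t_k)$, and give each $f\in\mathcal G_k$ a parent $f^-\in\mathcal G_{k-1}$ within distance $2t_k$. Define
$$
\mathcal L_k=\{\pm(f-f^-):f\in\mathcal G_k\},\qquad H_k=\log(2|\mathcal G_k|).
$$
Fix any number
$$
W\ge W_*:=1+t_K\sqrt J+2\sum_{k=1}^Kt_k\sqrt{H_k}.
$$

Let $V$ be the convex hull of $\{\pm(f-1):f\in\mathcal G_K\}$. Every $v\in V$ has $\nu(v)=0$ and $\|v\|_\infty\le B$. We regard probability measures, and the linear part of $T$, as linear functionals on the finite-dimensional space $\mathcal L=\operatorname{span}\bigcup_k\mathcal L_k$. For a linear functional $R$ on $\mathcal L$, put
$$
|R|_V:=\max_{v\in V}R(v)\le\sum_{k=1}^K\max_{\ell\in\mathcal L_k}R(\ell).\tag{5}
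$$

**Lemma 3.1.** *There is a differentiable convex function $\Psi$ on the dual of $\mathcal L$ with $\Psi(0)\le W^2$, $\Psi(R)\ge|R|_V$ and $\nabla\Psi(R)\in V$, such that for every probability measure $P$ and every $a\in\mathbb R$,*
$$
\Psi(R+aP)\le\Psi(R)+aP(\nabla\Psi(R))+a^2/2.\tag{6}
$$

### 3.2 The estimator

If $|T|_V=0$, set $\hat T=T(1)$ and $\hat c=0$. Otherwise, add an uninformative study if necessary, so that there are $2n$ studies. Draw a uniform permutation $\tau$ of them, and put $P_j=\Pi_{\tau(j)}$ for $j\le n$.

**Step 1: balancing.** For each $c\in\{2^m:m\in\mathbb Z\}$, start from $R_0=0$ and set
$$
v_j=\nabla\Psi\Big(R_{j-1}+\frac T{cn}\Big),\qquad R_j=R_{j-1}+\frac T{cn}-P_j(v_j)P_j .
$$
Let $Q=\sum_{j\le n}P_j(v_j)^2$. Call $c$ *balanced* if $|R_n|_V+Q/2\le2W^2$, and let $\hat c$ be the smallest balanced value.

**Step 2: correction.** For an unordered pair $\gamma=\{f,f'\}$ from $\mathcal G_k$, with $f=f'$ allowed, put
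$$
w_j^\gamma=\frac1{P_j(f)P_j(f')}.
$$
Pairs at different levels are treated as distinct. At level $0$, set $h_j^\gamma=v_j$. At level $k\ge1$, let $\gamma^-$ be the pair of parents and let $s_k=t_kW/(W+\sqrt{H_k})$. Starting from $R_0^\gamma=0$, set
$$
u_j^\gamma=\nabla\Psi(R_{j-1}^\gamma),\qquad h_j^\gamma=h_j^{\gamma^-}+s_ku_j^\gamma,
$$
$$
R_j^\gamma=R_{j-1}^\gamma+\frac{w_j^{\gamma^-}P_j(h_j^{\gamma^-})-w_j^\gamma P_j(h_j^\gamma)}{B^2s_k}\,P_j .
$$

**Step 3: comparison.** Put $S(g,\gamma)=\sum_{j\le n}P_j(h_j^\gamma)/P_j(g)$. Using $c=\hat c$ and pairs at level $K$, set
$$
\hat f\in\operatorname*{arg\,min}_{f\in\mathcal G_K}\ \max_{f'\in\mathcal G_K}|S(f,\{f,f'\})|,\qquad\hat T=T(\hat f).
$$

**Remark (Order-invariance).** Averaging $\hat T$ over $\tau$ gives a nonrandomized estimator that does not depend on the order of the studies. By Jensen's inequality, it satisfies the same risk bound.

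## 4 Related work

### 4.1 Estimation with known designs

Donoho and Liu (1991) characterized minimax rates for linear functionals over convex models by a modulus of continuity. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) obtained rate-optimal estimators by convex duality. These estimators are computed from the observation model. We use a similar duality, but only in the analysis.

### 4.2 Estimation with unknown designs

Robins and Ritov (1997) showed that procedures that ignore known sampling probabilities can fail when no smoothness is assumed; see also Ritov et al. (2014). The designs behind Theorems 2.4 and 2.5(c) adapt their example.

The closest positive result we know is that of Mou et al. (2023). For off-policy estimation with a regression function in a reproducing kernel Hilbert space, and under regularity conditions, they attain the local minimax risk without knowing the sampling policy. Hirshberg and Wager (2021) obtain efficient estimators using balancing weights. In these regression problems, weights can be chosen conditionally on observed covariates. In our problem nothing plays that role, because the posterior that determines a study's weight also carries its noise.

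Adusumilli et al. (2026) show that empirical Bayes with Gaussian working likelihoods remains valid under unknown adaptive sampling. Greenshtein and Ritov (2026) study maximum likelihood for linear functionals of a mixing distribution. To our knowledge, neither a comparison with the informed minimax risk over all heterogeneous designs nor the rate in Theorem 2.5(d) has appeared before.

### 4.3 Sources of the techniques

Sequentially chosen balancing weights appear in Deshpande et al. (2018), and chained exponential weights in Cesa-Bianchi and Lugosi (1999). Step 3 has the min–max form used by Baraud et al. (2017). Proposition 2.3 uses the square-root likelihood argument familiar from Barron and Cover (1991). The moment matching in Appendix D follows Wu and Yang (2019), and Zeng et al. (2024) applied that method to unknown propensity scores.

## 5 Conclusion and future work

For convex population classes that are bounded above and away from zero and have a finite entropy integral, posteriors can replace the designs and raw data at a constant cost in the risk for linear functionals. If the population density may vanish, no finite Hölder smoothness gives this guarantee. A repository of posteriors therefore has reason to store unbiased summary statistics as well, when they exist.

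Our estimator enumerates large nets and is not a practical algorithm. We have not optimized its constants or closed the logarithmic gaps in Theorem 2.5. It also remains open whether some superposterior satisfies Theorem 2.1(a), and what happens when later studies are designed in light of earlier results.

# Supplementary Material

## Appendix A: Two-point bounds and proof of Proposition 2.3

By (1), the Kullback–Leibler divergence between the laws of the data under $g$ and $g'$ is at most the sum of the chi-squared divergences $\mathbb E_1[\Pi_j(g-g')^2/\Pi_j(g')]$. Pinsker's inequality and Le Cam's two-point bound therefore give, for any functional $T$ and any $g,g'\in\mathcal G$,
$$
\sum_j\mathbb E_1\frac{\Pi_j(g-g')^2}{\Pi_j(g')}\le\frac12\quad\Longrightarrow\quad|T(g)-T(g')|\le4\mathcal R(T,E).\tag{7}
$$

For arbitrary $g,g'\in\mathcal G$, define
$$
\rho^2=\rho(g,g')^2=\frac12\sum_j\mathbb E_1\Big(\sqrt{\Pi_j(g)}-\sqrt{\Pi_j(g')}\Big)^2\le J .
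$$
Let $\bar g=(g+g')/2$ and $s=1/(4\max\{1,\rho\})$. For the pair $\bar g+s(g-g')$ and $\bar g$, the sum in (7) is at most $8s^2\rho^2\le1/2$. Thus, for affine $T$,
$$
|T(g)-T(g')|\le16\max\{1,\rho(g,g')\}\,\mathcal R(T,E).\tag{8}
$$

*Proof of Proposition 2.3.* Take a smallest $t$-net and replace each element $f$ by $(f+t)/(1+t)$, which lies in $\mathcal G$ by convexity. Let $q$ be uniform on the resulting set. For the true density $g$, this set contains some $f_0$ with $g\le(1+t)f_0$. Hence
$$
q^*(f)\le\min\Big\{1,\prod_j\frac{\Pi_j(f)}{\Pi_j(f_0)}\Big\}\le e^{Jt/2}\prod_j\sqrt{\frac{\Pi_j(f)}{\Pi_j(g)}} .
$$
By (1), the last product has expectation at most $e^{-\rho(f,g)^2}$. It follows that
$$
\mathbb E_g\,q^*\{f:\rho(f,g)^2>y\}\le\mathcal N(t)e^{Jt/2-y}.
$$
Integration gives $\mathbb E_g\int\rho(f,g)^2q^*(df)\le1+\log\mathcal N(t)+Jt/2$. Now apply (8) and Jensen's inequality. ∎

## Appendix B: Proof of Theorem 2.1

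In this appendix and the next, constants $C$ depend only on $B$. Probabilities refer to a fixed true density $g_0$ and to the permutation $\tau$.

The set $U=\mathcal G-\mathcal G$ is convex and symmetric, and contains $V$. Define
$$
I(u)=\sum_i\mathbb E_1\Pi_i(u)^2,\qquad\omega=\omega(T)=\sup\{T(u):u\in U,\ I(u)\le1\}.
$$
Since $\rho(g,g')^2\le BI(g-g')/8$, inequality (8) gives $\omega\le C\mathcal R(T,E)$. We prove the theorem with $\omega$ in place of $\mathcal R(T,E)$.

By scaling, $T(u)\le\omega\max\{1,\sqrt{I(u)}\}$ on $U$. Therefore the known quantity
$$
\Delta=\sup\{T(u):u\in U,\ \|u\|_\infty\le t_K\}
$$
satisfies $\Delta\le W\omega$.

The maximality of $K$ gives $t_K\sqrt J\le2W_J$. Comparing the sum in $W_*$ with the integral in $W_J$ then gives $W_*\le CW_J$. If $|T|_V=0$, the error of $\hat T$ is at most $\Delta$, and both claims follow. We assume from now on that $|T|_V>0$.

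### B.1 Proof of Lemma 3.1

Let $\eta_k=\sqrt{H_k}/(2t_kW)$, and define
$$
\Phi(R)=\sum_{k=1}^K\frac1{\eta_k}\log\sum_{\ell\in\mathcal L_k}e^{\eta_kR(\ell)},\qquad\Psi(R)=\inf_{R'}\{|R'|_V+\Phi(R-R')\}.
$$
Both functions are convex. By (5) and the triangle inequality, $|R|_V\le\Psi(R)\le\Phi(R)$. Also $\Phi(0)\le\sum_kH_k/\eta_k\le W^2$.

For a probability measure $P$, the second derivative of $a\mapsto\Phi(R+aP)$ is at most $\sum_k4\eta_kt_k^2\le1$. Hence $a\mapsto\Psi(R+aP)-a^2/2$ is an infimum of concave functions, and is concave. Together with the convexity of $\Psi$, this gives differentiability along the line and the bound (6).

The same argument, with another finite constant, applies in every direction. So the convex function $\Psi$ is differentiable. Finally, $\Psi(R+R')\le\Psi(R)+|R'|_V$ implies $R'(\nabla\Psi(R))\le|R'|_V$ for all $R'$. Hence $\nabla\Psi(R)\in V$. ∎

### B.2 The selected scale

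Convexity and (6) give
$$
\Psi(R_j)\le\Psi(R_{j-1})+\frac{T(v_j)}{cn}-\frac{P_j(v_j)^2}2 .
$$
Summing over $j$,
$$
\Gamma:=|R_n|_V+\frac Q2\le W^2+\frac1{cn}\sum_{j\le n}T(v_j).\tag{9}
$$
Thus all large $c$ are balanced. All sufficiently small $c$ are unbalanced, since $|R_n|_V\ge|T|_V/c-nB^2$. So $\hat c$ is well defined.

Let $\omega_V=\max\{T(v):v\in V,\ I(v)\le1\}$, so that $0<\omega_V\le\omega$.

**Lemma B.1.** *For $x\ge0$, with probability at least $1-3e^{-x}$,*
$$
\frac{\omega_V}{CW^2e^{x/2}}\le\hat c\le\frac{C\omega_V(W+\sqrt x)}{W^2}.
$$

*Proof.* On $V$ we have $T(v)-\omega_V\sqrt{I(v)}\le\omega_V$. The quantity $\sqrt{I(v)}$ is the Hilbert norm of $(\Pi_i(v))_i$, and these vectors span a finite-dimensional space. By the minimax theorem, there are functions $\psi_i(X_i)$ with $\sum_i\mathbb E_1\psi_i^2\le1$ such that
$$
T(v)\le\omega_V\Big(1+\sum_iT_i(v)\Big)\ \text{ on }V,\qquad\text{where }T_i(u)=\mathbb E_1[\psi_i\Pi_i(u)].
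$$
Let $I'$ be the part of the sum $I$ that comes from the unused studies $\tau(n+1),\dots,\tau(2n)$. By Cauchy–Schwarz, for $v\in V$,
$$
T(v)\le\omega_V\big(1+Z+2\sqrt{I'(v)}\big),\qquad Z=\Big|\sum_{j\le n}(T_{\tau(j)}-T_{\tau(n+j)})\Big|_V .\tag{10}
$$

The law of $\tau$ is invariant under swapping positions $j$ and $n+j$. We may therefore insert independent random signs in the sum defining $Z$. For $\ell\in\mathcal L_k$, the squared summands evaluated at $\ell$ add up to at most $2\sum_iT_i(\ell)^2\le8t_k^2$. Hoeffding's inequality, a union bound and (5) show that, with probability at least $1-e^{-x}$,
$$
Z\le\sum_k4t_k\sqrt{H_k+k+x}\le C(W+\sqrt x).\tag{11}
$$

Fix $c$, and let $\mathcal F_j$ be generated by the first $j$ indices and their data. Given $\mathcal F_{j-1}$, the index $\tau(j)$ is uniform on a set of at most $2n$ studies that contains all those left unused. Since $v_j$ is $\mathcal F_{j-1}$-measurable and $\Pi_i(g_0)\ge1/B$, identity (1) gives
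$$
\bar Q:=\sum_j\mathbb E[P_j(v_j)^2\mid\mathcal F_{j-1}]\ge\frac1{2nB}\sum_jI'(v_j).
$$
A variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Applying this successively to $P_j(v_j)^2/B^2$ yields $\mathbb E\exp\{(\bar Q/2-Q)/B^2\}\le1$. So $\bar Q\le2Q+2B^2x$ with probability at least $1-e^{-x}$.

Combining these bounds with (9)–(11) and Cauchy–Schwarz, we obtain, with probability at least $1-2e^{-x}$,
$$
\Gamma\le W^2+C_0\frac{\omega_V}c\big(W+\sqrt x+\sqrt Q\big),
$$
where $C_0$ depends only on $B$. Take for $c$ the smallest power of two that is at least $4C_0\omega_V(W+\sqrt x)/W^2$. Since $W\sqrt Q\le W^2/2+\Gamma$, we get $\Gamma\le11W^2/8+\Gamma/4$. Thus $c$ is balanced, which proves the upper bound.

For the lower bound, let $v^\circ$ attain $\omega_V$. For any balanced $c$,
$$
\frac{\omega_V}c=R_n(v^\circ)+\sum_jP_j(v_j)P_j(v^\circ)\le2W^2+2W\Big(\sum_i\Pi_i(v^\circ)^2\Big)^{1/2}.
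$$
The last sum has expectation at most $B$, so it is at most $Be^x$ with probability at least $1-e^{-x}$. ∎

### B.3 The corrections

The bounds in this subsection are deterministic and hold whenever $c$ is balanced. Let $A_k$ be the maximum of $(\sum_jP_j(h_j^\gamma)^2)^{1/2}$ over pairs at level $k$. Then $A_0=\sqrt Q\le2W$.

Fix $\gamma$ at level $k\ge1$. The coefficient of $P_j$ in the update of $R_j^\gamma$ is $y_j-b_ja_j$, where
$$
a_j=P_j(u_j^\gamma),\qquad b_j=\frac{w_j^\gamma}{B^2}\in[B^{-4},1],\qquad y_j=\frac{(w_j^{\gamma^-}-w_j^\gamma)P_j(h_j^{\gamma^-})}{B^2s_k}.
$$
By (6), the increment of $\Psi(R_j^\gamma)$ is at most
$$
\tfrac12y_j^2+(1-b_j)a_jy_j-b_j(1-\tfrac12b_j)a_j^2\le Cy_j^2-a_j^2/C .
$$
We have $|w_j^{\gamma^-}-w_j^\gamma|\le Ct_k$. Summing over $j$ and using $s_k\le t_k$ gives
$$
s_k^2\Big(|R_n^\gamma|_V+\sum_ja_j^2\Big)\le Ct_k^2(W+A_{k-1})^2 .
$$
The triangle inequality now gives $W+A_k\le(1+Ct_k)(W+A_{k-1})$. Since $\sum_{k\ge1}t_k\le B$, we conclude that $A_k\le CW$ for all $k$. Consequently,
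$$
s_k\Big(|R_n^\gamma|_V+\sum_jP_j(u_j^\gamma)^2\Big)\le Ce_k,\qquad e_k:=t_kW(W+\sqrt{H_k}),\qquad\sum_ke_k\le CW^2.\tag{12}
$$

Define the linear functional $\Lambda^\gamma=\sum_jw_j^\gamma P_j(h_j^\gamma)P_j$. At level $0$ it equals $T/c-R_n$, and at level $k$ we have $\Lambda^{\gamma^-}-\Lambda^\gamma=B^2s_kR_n^\gamma$. By (12), $|\Lambda^\gamma-T/c|_V\le CW^2$ at level $K$.

For $\gamma=\{f,f'\}$ at this level, (4) says that $S(f,\gamma)-S(f',\gamma)=\Lambda^\gamma(f'-f)$. Since $f'-f\in2V$,
$$
|T(f')-T(f)|\le c\,\big(|S(f,\gamma)|+|S(f',\gamma)|+CW^2\big).\tag{13}
$$

Choose $f_0\in\mathcal G_K$ within $t_K$ of $g_0$. Then $|T(f_0)-T(g_0)|\le\Delta$, and for every pair at level $K$,
$$
|S(f_0,\gamma)-S(g_0,\gamma)|\le B^2t_K\sqrt n\,A_K\le CW^2 .
$$
Apply (13) to $\{f_0,\hat f\}$ and use the minimizing property of $\hat f$. With scores computed at $c=\hat c$, this gives
$$
|\hat T-T(g_0)|\le\Delta+\hat c\,\Big(2\max_\gamma|S(g_0,\gamma)|+CW^2\Big).\tag{14}
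$$

### B.4 The scores at the true population

Let $u_j\in V$ be $\mathcal F_{j-1}$-measurable, and put $\xi_j=P_j(u_j)/P_j(g_0)$. By (1), $\mathbb E[\xi_j\mid\mathcal F_{j-1}]=\nu(u_j)=0$. Also $|\xi_j|\le B^2$.

Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, the variables $\exp(\pm\lambda\sum_j\xi_j-\lambda^2\sum_j\xi_j^2)$ have mean at most one for $\lambda=1/(2B^2)$. Thus, with probability at least $1-2e^{-y}$,
$$
\Big|\sum_j\xi_j\Big|\le\frac12\sum_jP_j(u_j)^2+2B^2y.\tag{15}
$$

Fix $c$. Apply (15) to $(v_j)$ with $y=x$. Apply it also, with $y=2H_k+k+x$, to each of the at most $e^{2H_k}$ sequences $(u_j^\gamma)$ at level $k$. The total failure probability is at most $4e^{-x}$.

At level $K$, each $h_j^\gamma$ equals $v_j$ plus one term $s_ku_j^{\gamma_k}$ for each ancestor $\gamma_k$ at levels $1,\dots,K$. Using (12) and $s_kH_k\le e_k$, we find that with probability at least $1-4e^{-x}$,
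$$
c\text{ is balanced}\quad\Longrightarrow\quad\max_\gamma|S(g_0,\gamma)|\le C(W^2+x).\tag{16}
$$

### B.5 Completing the proof

The deterministic range in Lemma B.1 contains at most $C(W+x)$ powers of two. Apply (16) to each of them, with $x$ replaced by $x+\log(C(W+x))$. By (14), with probability at least $1-7e^{-x}$,
$$
|\hat T-T(g_0)|\le\Delta+C_1\hat c\,(W^2+x)\qquad\text{and}\qquad\hat c\le\frac{C\omega(W+\sqrt x)}{W^2},\tag{17}
$$
where $C_1$ depends only on $B$.

For (a), take $W=W_*$. On this event the error is at most $CW\omega(1+x)^{3/2}$. Integrating the tail proves the claim.

For (b), take $x=\log(7/\delta)$ and $W=W_*+\sqrt x$. By (17), the interval $\hat T\pm(\Delta+2C_1\hat cW^2)$ has coverage at least $1-\delta$. Lemma B.1 gives $\mathbb E\hat c\le C\omega/W$, so the expected length is at most $CW\omega$. ∎

## Appendix C: Proof of Corollary 2.2

We may assume that $T_0$ is not constant. After an affine change of $\phi$, its infimum on $\mathcal G$ is $0$ and its supremum is $1$. Write $F_1(g)=\Pi_0(\phi g)$, $F_0(g)=\Pi_0(g)$ and $\mathcal R_0=\mathcal R(T_0,E)$.

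Let $u=g_1-g_2$, with $g_1,g_2\in\mathcal G$ and $I(u)\le1$. For $g\in\mathcal G$, put $\bar g=(g+g_2)/2$, $a=T_0(\bar g)$ and $s=1/(2\sqrt B)$. Then $\bar g+su\in\mathcal G$, and (7) gives
$$
\frac{s\,|F_1(u)-aF_0(u)|}{F_0(\bar g+su)}=|T_0(\bar g+su)-T_0(\bar g)|\le4\mathcal R_0 .
$$
The number $a\in[0,1]$ is a weighted average of $T_0(g)$ and $T_0(g_2)$, with weight at least $1/(1+B^2)$ on the former. As $g$ varies, its values therefore have diameter at least $1/(1+B^2)$. Taking differences gives $|F_0(u)|\le C\mathcal R_0$, and then $|F_1(u)|\le C\mathcal R_0$.

Thus $\omega(F_0)$ and $\omega(F_1)$ are at most $C\mathcal R_0$. Estimate both functionals as in Appendix B, and clip $\hat F_0$ to $[1/B,B]$. The result follows from
$$
|\hat F_1/\hat F_0-T_0|\le B\big(|\hat F_1-F_1|+|\hat F_0-F_0|\big).\qquad∎
$$

## Appendix D: Proofs of Theorems 2.4 and 2.5

### D.1 Hidden signs

The three constructions below reduce to the same estimation problem.

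**Lemma D.1.** *Let $t,\varepsilon\in(0,1]$ and $s=Nt^2\ge100$. Let $k\ge2\log s$ be an integer, and suppose $J\varepsilon\le Nk/8$. For $p\in[k^{-2},1]^N$ and $z\in\{\pm1\}^N$, consider $J$ independent observations with*
$$
\Pr(i,\pm)=\frac{\varepsilon p_i(1\pm tz_i)}{2N},\qquad\Pr(i,0)=\frac{\varepsilon(1-p_i)}N,\qquad\Pr(\emptyset)=1-\varepsilon .
$$
*Every randomized estimator of $\bar z=N^{-1}\sum_iz_i$ has worst-case mean absolute error at least $1/20$.*

*Proof.* By Chebyshev's extremal theorem, the least supremum norm on $[k^{-2},1]$ of a polynomial of degree at most $k$ with value $1$ at $0$ is
$$
\delta=1\Big/\cosh\Big(k\log\frac{k+1}{k-1}\Big)\ge\frac15 .
$$
The Hahn–Banach and Riesz theorems give a signed measure on this interval with total variation $1$ and total mass $\delta$ that annihilates $p,\dots,p^k$. Equivalently, there is a law for a pair $(p,z)$ with $\mathbb Ez=\delta$ and $\mathbb E[zp^a]=0$ for $1\le a\le k$.

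Under a first prior, draw the pairs $(p_i,z_i)$ independently from this law. Under a second prior, also reverse all the signs $z_i$.

The labels $i$ or $\emptyset$ have the same law under both priors. Condition on them, and let $m_i$ count label $i$. The probability of any sequence of $m_i$ marks from $\{+,-,0\}$ is a polynomial of degree at most $m_i$ in $(p_i,p_iz_i)$. Hence the two mixture laws for block $i$ agree when $m_i\le k$.

For a single mark, reversing $z_i$ gives squared Hellinger distance at most $2t^2$, using the normalization $\sum(\sqrt P-\sqrt{P'})^2$. By convexity and subadditivity, the squared Hellinger distance between the full mixtures is at most
$$
2t^2\sum_i\mathbb E[m_i\mathbf 1\{m_i>k\}]=2t^2J\varepsilon\Pr\{\mathrm{Bin}(J-1,\varepsilon/N)\ge k\}\le\frac{sk}4\Big(\frac e8\Big)^k\le\frac{ke^{-k/2}}4 .
$$
Since $k\ge10$, their total variation distance is below $1/4$. Under the two priors, $\bar z$ is within $N^{-1/2}$ of $\delta$ and $-\delta$, respectively, in mean. The average risk is therefore at least $3\delta/4-N^{-1/2}\ge1/20$. ∎

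### D.2 Proof of Theorem 2.4

Suppose that nonnegative functions $\ell_i^\pm$ satisfy $\sum_i(\ell_i^++\ell_i^-)\le1$. Define a design by
$$
\Pr(i,\pm\mid\theta)=p_i\ell_i^\pm(\theta),\qquad\Pr(i,0\mid\theta)=(1-p_i)(\ell_i^++\ell_i^-)(\theta),\tag{18}
$$
with the remaining probability assigned to $\emptyset$. The posterior after each outcome does not depend on $p$.

Let $Y_p$ equal $\pm1/(\varepsilon p_i)$ after outcome $(i,\pm)$, and $0$ otherwise. Its conditional mean given $\theta$ is $\chi(\theta)$, where $\chi=\varepsilon^{-1}\sum_i(\ell_i^+-\ell_i^-)$.

Index the shattered densities as $\pi_i^\pm$, and let $r_i^\pm\in[1/B,B]$ be the coordinates of the centre of the cube. Put $t'=t/B\le1$. For each $z$, there is $g_z\in\mathcal G$ with $\nu(\pi_i^\pm g_z)=r_i^\pm(1\pm t'z_i)$. Take $\ell_i^\pm=\varepsilon\pi_i^\pm/(2Nr_i^\pm)$, with $\varepsilon\le1$ small enough for (18).

Set $k=\lceil2\log s\rceil$, $J=\lfloor Nk/(8\varepsilon)\rfloor$ and $T(g)=\nu(\chi g)$. Then $T(g_z)=t'\bar z$, and the data follow the law in Lemma D.1 with parameter $t'$. Every posterior-only estimator has risk at least $t'/20$ in the worst case over $(p,z)$.

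For every $p$ and $g\in\mathcal G$, however, $\mathbb E_gY_p^2\le B^2k^2/\varepsilon$. Averaging $Y_p$ over the studies gives
$$
\mathcal R(T,E)\le Bk/\sqrt{J\varepsilon}\le4B\sqrt{k/N}.
$$
Taking the ratio proves the theorem. ∎

### D.3 Theorem 2.5: upper bounds and a reduction

Hölder balls satisfy $\log\mathcal N(t)\le Ct^{-d/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Theorem 2.1 gives the upper bounds on $\mathfrak p_J$ in (a)–(c). Proposition 2.3 with $t=J^{-\alpha/(\alpha+d)}$ gives the one in (d).

Averaging the $D_j$ shows that $r_J\le\mathfrak p_J\sqrt{(\sigma^2+1)/J}$. It remains to bound $r_J$ from below. The bound of order $J^{-1/2}$ in (a) and (b) follows from (8) and $\rho^2\le J$.

For (c) and (d), we construct populations and designs indexed by $(p,z)$, together with a bounded function $e$ that does not depend on $(p,z)$, such that:

1. The posteriors can be simulated from the observations in Lemma D.1 without knowing $(p,z)$.
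2. Each design has a statistic with conditional mean $e(\theta)$ and conditional second moment bounded by a constant.
3. The function $\psi=\theta^{(1)}-e$ has the same mean under all the populations.

Given such designs, let each study toss a fair coin. On heads it runs the given design. On tails it observes a random sign with conditional mean $\psi(\theta)/C'$, where $C'\ge\|\psi\|_\infty$ is a constant.

Take $D_j$ to be twice the statistic in property 2 on heads, and $2C'$ times the sign on tails. Then the new designs lie in $\mathcal D_\sigma$ for a constant $\sigma$. By property 3, they still have property 1. It therefore suffices to show that estimating $\mu$ amounts to estimating $\bar z$.

### D.4 The lower bound in (c)

Let $m$ be the smallest even integer with $N:=m^d/2\ge J$. Put $k=\lceil2\log N\rceil$, $\varepsilon=2^{-d}$ and $t=\kappa m^{-\alpha}$, where $\kappa>0$ is a small constant. As $\alpha<d/2$, Lemma D.1 applies for large $J$.

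Divide $[1/2,1]^d$ into $2N$ equal cubes $C_i^\pm$, where $C_i^+$ is $C_i^-$ shifted by $1/(2m)$ in the first coordinate. Let $b_i^\pm$ be translates of one rescaled smooth bump, supported inside $C_i^\pm$ and with average $1$ there. Fix a smooth $\zeta$ supported in $(0,1/2)^d$ with $\int\zeta=0$ and $\int\theta^{(1)}\zeta=1$. For small $\kappa$,
$$
g_z=1+t\sum_iz_i(b_i^+-b_i^-)+\frac{t\bar z}k\,\zeta
$$
belongs to $\mathcal H_+$. Its mean is $\mu(g_z)=1/2+\gamma t\bar z$, where $\gamma=1/k+\varepsilon/(4m)\le2/k$ for large $J$.

Use design (18) with $\ell_i^\pm=\mathbf 1_{C_i^\pm}$, and put $e=\gamma\chi$. Property 1 is immediate. The statistic $\gamma Y_p$ has conditional second moment at most $\gamma^2k^2/\varepsilon^2\le4^{d+1}$, which gives property 2. Property 3 follows from $\nu(\chi g_z)=t\bar z$.

Lemma D.1 now gives $r_J(\mathcal H_+)\ge\gamma t/20$, which is at least a constant times $J^{-\alpha/d}/\log J$. ∎

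### D.5 The lower bound in (d)

Set
$$
k=\lceil2\log J\rceil,\qquad m=\lfloor(J/k)^{1/(\alpha+d)}\rfloor,\qquad N=m^d,\qquad\varepsilon=\frac{Nk}{8J},\qquad\eta=\sqrt{\frac N{40Jk}} .
$$
Then $\eta\to0$ and $\varepsilon/\eta\to0$. Lemma D.1 applies with $t=1$ for large $J$.

Divide $[2/3,1]^d$ into equal cubes $C_1,\dots,C_N$. Let $A_1=\{1/3\le\theta^{(1)}<2/3\}$, and let $A_0$ be the rest of $[0,1]^d$. Fix smooth probability densities $a_0$, supported in $\{\theta^{(1)}<1/3\}$, and $a_1$, supported in $A_1$. Let $b_i$ be rescaled translates of a fixed smooth probability density, supported inside $C_i$.

*The populations.* Given $(p,z)$, define
$$
q_i=\frac{\varepsilon p_i}N\mathbf 1\{z_i=1\},\qquad\beta_i=\frac\eta N\mathbf 1\{z_i=1\},\qquad q=\sum_iq_i\le\varepsilon,\qquad\beta=\sum_i\beta_i=\frac{\eta(1+\bar z)}2,
$$
$$
w_0=\frac{(1-4\beta)(1-q)}{1-4\beta^2},\qquad w_1=\frac{4\beta(1-q)}{1-4\beta^2},
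$$
and
$$
g_{p,z}=w_0a_0+w_1a_1+\sum_i(q_i-\beta_iw_1)\,b_i .
$$
The coefficients sum to one. For large $J$ we have $w_0\ge0$ and $0\le w_1\le5\eta$. If $z_i=1$, then
$$
\beta_iw_1\le\frac{5\eta^2}N=\frac1{8Jk}\le q_i\le m^{-(\alpha+d)},
$$
and if $z_i=-1$ the coefficient of $b_i$ is zero. So $g_{p,z}$ is a density. The $b_i$ have disjoint supports and Hölder norms $O(m^{\alpha+d})$, so $g_{p,z}\in\mathcal H$ for sufficiently large $L$.

*The designs.* On $A_0$ and $A_1$, use the rows $\theta=0$ and $\theta=1$ of the table in Section 1.2, splitting the outcome $*$ into outcomes $i=1,\dots,N$ with probabilities $\beta_i$. On $C_i$, always observe $i$.

Under $g_{p,z}$, outcome $i$ has probability $q_i$. Moreover,
$$
\Pr(+)-\Pr(-)=w_1/2-2\beta(w_0+w_1)=0 .
$$
The data can thus be simulated from Lemma D.1 by mapping $(i,+)$ to $i$ and every other observation to a fair sign.

The posterior densities after $+$ and $-$ are proportional to $\mathbf 1_{A_0}+\frac32\mathbf 1_{A_1}$ and $\mathbf 1_{A_0}+\frac12\mathbf 1_{A_1}$. Outcome $i$ occurs only if $z_i=1$, and then its posterior density is proportional to $\mathbf 1_{C_i}+(\eta/N)\mathbf 1_{A_1}$. None of these depends on $(p,z)$, so property 1 holds.

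On each of $A_0,A_1,C_1,\dots,C_N$, let $e$ equal the mean of $\theta^{(1)}$ under the corresponding density $a_0,a_1,b_1,\dots,b_N$. Then $\psi$ has mean zero under every $g_{p,z}$, which is property 3.

The statistic $Y$ in (3) is unbiased for $\mathbf 1_{A_1}(\theta)$, and $\mathbf 1\{X=i\}-\beta_iY$ is unbiased for $\mathbf 1_{C_i}(\theta)$. The sum of the absolute values of these statistics is bounded by a constant. Since the indicators of all the regions sum to one, $e$ has a uniformly bounded unbiased estimate. This is property 2.

*Conclusion.* We have
$$
\mu(g_{p,z})=\mu(a_0)+2\eta\,\big(\mu(a_1)-\mu(a_0)\big)(1+\bar z)+O(\varepsilon+\eta^3).
$$
The remainder is $o(\eta)$ uniformly in $(p,z)$, and $\mu(a_1)-\mu(a_0)$ is a positive constant. By Lemma D.1, $r_J(\mathcal H)$ is at least a constant times $\eta$, and hence at least a constant times $J^{-\alpha/(2\alpha+2d)}/\log J$. ∎
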